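# A ceiling on the a posteriori stochastic correction in delayed acceptance MCMC, with application to poor reduced models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive delayed acceptance algorithm of Cui, Fox and O'Sullivan shifts a reduced model to match the forward model at the current state, and learns the covariance of the remaining error as it samples. We ask how much error it can learn, and find a bound that does not involve the reduced model. For an affine forward model, a log-concave prior and a random-walk proposal, the learned covariance is eventually below 6.04 times the noise covariance, and the corrected noise model is within 0.79 bits of the uncorrected one. This holds almost surely, in every dimension and for every reduced model. For nonlinear forward models we give an explicit criterion for such a ceiling. An example attains the general bound and shows that the limiting covariance can be random. As the error is scaled up, the learned covariance tends to zero. We also show that a different estimator, of the same cost, keeps the acceptance rate bounded below over all reduced models.

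## 1 Introduction

Sampling the posterior distribution of an inverse problem requires many runs of an expensive forward model. Delayed acceptance (DA) [2] saves some of these by screening each proposal with a cheap reduced model. A poor screen discards good proposals, so it is natural to allow for the error of the reduced model. The approximation error model of Kaipio and Somersalo [3] does this by adding an error covariance to the noise covariance.

Cui, Fox and O'Sullivan [1] learn this covariance during sampling, in their adaptive delayed acceptance (ADA) algorithm. Their Approximation 4 shifts the reduced model so that it is exact at the current state. Their best-performing scheme, Approximation 5, adds the empirical covariance of the error increments along the chain. They prove ergodicity and report substantial gains on geothermal reservoir models.

This estimator is self-referential: the covariance decides which moves are made, and the moves decide the covariance. We therefore ask: *how much model error can Approximation 5 learn?* One might expect the covariance to grow until it covers the error. We show that this expectation fails.

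Earlier theory addresses other questions. The efficiency of DA with a fixed surrogate is analysed in [4, 5, 6]. Kutri and Scheichl [7] bound the mixing time of a localized scheme when the surrogate gradient is accurate, and note that adaptive error models lack a priori guarantees. The closest mathematical work is by Calvetti et al. [8], who study a different self-referential error model, without rejections, and prove convergence results for linear Gaussian problems. Vihola [9] studies whether an adapted *proposal* covariance can collapse. Fox, Cui and Neumayer [10] remark, following [3], that the mean of an error model matters more than its variance. We know of no earlier bound on the learned covariance that is uniform over reduced models.

Our main contribution is such a bound (Theorem 1). A move must pass the screen in both directions, and the shift makes the errors in the two directions opposite. Together these facts limit the errors that the estimator can see. We deduce that the covariance vanishes when Approximation 4 most needs help (Theorem 2). We then show that the covariance of the errors themselves, used in place of that of their increments, avoids this failure (Theorems 3 and 5).

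Section 2 reviews the Bayesian formulation and DA. Section 3 presents the approximations and the basic inequality. Section 4 gives the limit theorems, and Section 5 applies them to finite and linear problems. Section 6 discusses the results.

## 2 Bayesian formulation and posterior exploration

### 2.1 Bayesian formulation

The parameter space $\mathcal X$ is a compact subset of $\mathbb R^d$ with Lebesgue measure, or a finite set with counting measure. The forward and reduced models are $F,F^*:\mathcal X\to\mathbb R^m$, and the model reduction error is $B=F-F^*$.

We whiten the data $\tilde d$ so that the noise covariance is $I$. All covariances are thus measured relative to the noise. With $r=F-\tilde d$, the posterior density is

$$\pi(x)\propto e^{-|r(x)|^2/2}\,\pi_{\rm prior}(x).$$

We write $|z|_A^2=z^\top Az$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. As in [1], we work in a bounded setting.

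- **(C1)** $F$, $F^*$ and $\log\pi_{\rm prior}$ are bounded and measurable.
- **(C2)** The proposal densities belong to a family $\mathcal Q$ with $0<q_-\le q(x,y)\le q_+<\infty$ on $\mathcal X^2$. Proposals outside $\mathcal X$ are rejected.
- **(C3)** The proposal $q_n$ is determined by the history $\mathcal F_n$, and $\sup|q_{n+1}-q_n|\to0$ almost surely.

Conditions (C2) and (C3) hold for a fixed Gaussian random walk and for the adaptive Metropolis proposal in [1].

### 2.2 Delayed acceptance and statistical efficiency

Given the state $x$ and an approximation $\pi^*_x$, DA draws $y\sim q(x,\cdot)$ and promotes it with probability

$$\alpha(x,y)=\min\left\{1,\frac{\pi_x^*(y)q(y,x)}{\pi_x^*(x)q(x,y)}\right\}.$$

A second Metropolis–Hastings (MH) step then corrects the effective proposal $q\alpha$ to the target $\pi$. Put $p(x,y)=\pi(x)q(x,y)$. The *flux*, that is, the stationary density of moves from $x$ to $y\ne x$, is

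$$J(x,y)=\min\{p(x,y)\alpha(x,y),\ p(y,x)\alpha(y,x)\}.$$

We also need

$$M=\min\{p(x,y),p(y,x)\},\qquad G=\sqrt{p(x,y)p(y,x)}.$$

Here $M$ is the flux of standard MH. All double integrals are over $x\neq y$. The acceptance rates are $a=\iint J$ and $a_{\rm MH}=\iint M$.

Let $K$ be the transition kernel, and let $g$ be bounded, nonconstant and centred. Its integrated autocorrelation time $\tau$ satisfies $\tau+1=2\langle g,(I-K)^{-1}g\rangle_\pi/\operatorname{Var}g$, while $\langle g,(I-K)g\rangle_\pi=\frac12\iint J\,(g(y)-g(x))^2$. The Cauchy–Schwarz inequality and monotonicity of the operator inverse give the standard bounds

$$\tau+1\ge\frac{4\operatorname{Var}g}{a\,(\sup g-\inf g)^2},\qquad J\ge\eta M\ \Longrightarrow\ \tau+1\le\frac{\tau_{\rm MH}+1}{\eta}.\tag{1}$$

## 3 Approximations to the posterior distribution

### 3.1 State-dependent error models

For a matrix $\Sigma\succeq0$, set

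$$W=(I+\Sigma)^{-1},\qquad T=I-W=\Sigma W.$$

The eigenvalues of $T$ are the fractions of the total variance that are attributed to model error. Each approximation below has the form

$$\pi^*_x(y)\propto\exp\left(-\tfrac12|F^*(y)+B(x)-\tilde d|_W^2\right)\pi_{\rm prior}(y).\tag{2}$$

We write $a(q,\Sigma)$ for the resulting acceptance rate, and keep the numbering of [1].

**Approximation 4.** *Use (2) with $\Sigma=0$.*

**Approximation 5.** *Use (2) with $\Sigma=\Sigma_n$ at iteration $n$, where*

$$\Sigma_{n+1}=\Sigma_n+\frac{b_nb_n^\top-\Sigma_n}{n+1},\qquad b_n=B(x_{n+1})-B(x_n).\tag{3}$$

The *standard start* $\Sigma_0=0$ gives the update of [1], up to a shift of index. We also allow (3) to start at any time $n_0$ from any $\Sigma_{n_0}\succeq0$.

The last approximation combines the shift with the posterior covariance that [1] uses in its state-independent Approximation 3.

**Approximation 6.** *Use (2) with $\Sigma_n$ equal to the empirical covariance of $B(x_0),\dots,B(x_n)$.*

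For a pair $(x,y)$, write

$$u=r(x),\qquad v=r(y),\qquad f=v-u,\qquad b=B(y)-B(x).$$

The residual in (2) is $v-b$. Hence $\pi_x^*(y)/\pi_x^*(x)=e^{\epsilon(x,y)}\pi(y)/\pi(x)$, where

$$\begin{aligned}\epsilon(x,y)&=\tfrac12|v|^2-\tfrac12|u|_T^2-\tfrac12|v-b|_W^2\\&=\tfrac12\left(|v|_T^2-|u|_T^2\right)+v^\top Wb-\tfrac12|b|_W^2.\end{aligned}\tag{4}$$

The flux is therefore

$$J=\min\left\{M,\ p(y,x)e^{\epsilon(x,y)},\ p(x,y)e^{\epsilon(y,x)}\right\}.\tag{5}$$

### 3.2 Capacity of a proposal

Define

$$\kappa(q)=\iint G\,e^{|f|^2/8},\qquad c(q)=\iint\sup_{z\ge0}\ z\min\left\{M,\ Ge^{|f|^2/8-z/2}\right\}.$$

We call $c(q)$ the *capacity*. Neither quantity depends on $F^*$ or $\Sigma$. Since $ze^{-z/2}\le2/e$,

$$c(q)\le 2\kappa(q)/e.\tag{6}$$

**Lemma 1.** *Let $R=b^\top WTb\ge 0$ and $\bar R=\iint RJ$. For every $F^*$, $q$ and $\Sigma$,*

$$J\le G\exp\left(\tfrac12f^\top Wb-\tfrac12|b|_W^2\right)\le G\,e^{|f|^2/8-R/2},\tag{7}$$

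*and consequently*

$$\bar R\le c(q),\qquad \bar R\le2a\log(\kappa(q)/a).\tag{8}$$

*Proof.* Exchanging $x$ and $y$ exchanges $u$ and $v$ and changes the sign of $b$. By (4) and $WT=W-W^2$,

$$\epsilon(x,y)+\epsilon(y,x)=f^\top Wb-|b|_W^2=\tfrac14|f|^2-\left|\tfrac12f-Wb\right|^2-R.$$

Bounding (5) by the geometric mean of its last two entries gives (7). Together with $J\le M$, this gives the first bound in (8). For the second, Jensen's inequality under the probability density $J/a$ gives

$$e^{\bar R/(2a)}\le\frac1a\iint Je^{R/2}\le\frac{\kappa(q)}a.\qquad\square$$

Call $\Sigma$ *self-consistent* if it is an equilibrium of (3), meaning that $\Sigma=\iint bb^\top J$. In that case $\bar R=\operatorname{tr}(WT\Sigma)$, so

$$\operatorname{tr}T^2\le c(q).\tag{9}$$

This argument does not use (C2) or compactness. A direction in which $\Sigma$ greatly exceeds the noise contributes nearly one to the left side. If $c(q)<1$, there is no room for even one such direction.

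Averaging over accepted moves only does not remove the difficulty. The equilibrium equation becomes $a\Sigma=\iint bb^\top J$, and (8) then gives $a\le\kappa(q)\exp(-\frac12\operatorname{tr}T^2)$. This bound decays exponentially in the number of directions learned.

## 4 Limits of the adaptive error model

### 4.1 Main result

We do not assume that $\Sigma_n$ converges. To pass from (8) to the running algorithm we use the Poisson-equation argument familiar from adaptive MCMC [11]. Let $K_n$ be the kernel at iteration $n$.

**Lemma 2.** *Run ADA with Approximation 5 or 6. Let $g_n(x,y)$ be uniformly bounded, $\mathcal F_n$-measurable functions with $\|g_{n+1}-g_n\|_\infty\to0$ almost surely. Let $\bar g_n$ be the mean of $g_n$ under $\pi(dx)K_n(x,dy)$. Then*

$$\frac1N\sum_{n<N}\left[g_n(x_n,x_{n+1})-\bar g_n\right]\to0\quad\text{almost surely.}$$

*Proof.* By (C1), (C2) and $0\preceq W\preceq I$, there is a constant $\eta>0$ with $K_n(x,\cdot)\ge\eta\pi$ for all $n$ and $x$. Put $\chi_n(x)=\int g_n(x,y)K_n(x,dy)$. The series

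$$\psi_n=\sum_{j\ge0}K_n^j(\chi_n-\bar g_n)$$

has terms uniformly bounded by a constant times $(1-\eta)^j$, and $\psi_n-K_n\psi_n=\chi_n-\bar g_n$.

Both approximations have $\Sigma_{n+1}-\Sigma_n=O(1/n)$. Thus (C3) and (5) give $\sup_x\|K_{n+1}(x,\cdot)-K_n(x,\cdot)\|_{TV}\to0$. Comparing the series term by term shows that $\|\psi_{n+1}-\psi_n\|_\infty\to0$. Now write

$$\begin{aligned}g_n(x_n,x_{n+1})-\bar g_n={}&\left[g_n(x_n,x_{n+1})-\chi_n(x_n)+\psi_n(x_{n+1})-K_n\psi_n(x_n)\right]\\&+\left[\psi_n(x_n)-\psi_{n+1}(x_{n+1})\right]+(\psi_{n+1}-\psi_n)(x_{n+1}).\end{aligned}$$

The first term is a bounded martingale difference, the second telescopes, and the third tends to zero. $\square$

We measure the size of the correction by the Kullback–Leibler divergence

$$D(\Sigma)={\rm KL}\big(\mathcal N(0,I)\,\|\,\mathcal N(0,I+\Sigma)\big)=\tfrac12\left[\log\det(I+\Sigma)-\operatorname{tr}T\right].$$

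**Theorem 1.** *Run ADA with Approximation 5, with any reduced model and any start. Let $c=\limsup_nc(q_n)$. Almost surely the following hold.*

1. $\displaystyle\limsup_{N\to\infty}\frac1{\log N}\sum_{n_0<n\le N}\frac{\operatorname{tr}T_n^2}{n}\le c$.
2. *If $c<1$, then*

$$\limsup_n\|\Sigma_n\|_F\le\frac{\sqrt c}{1-\sqrt c},\qquad \limsup_nD(\Sigma_n)\le\frac{-\log(1-\sqrt c)-\sqrt c}{2}.$$

*Both statements also hold with $c$ replaced by $\gamma=\limsup_n\bar R_n\le c$, where $\bar R_n$ is $\bar R$ evaluated at $(q_n,\Sigma_n)$.*

*Proof.* Lemma 1 gives $\gamma\le c$, so it suffices to treat $\gamma$.

The gradient of $V=2D$ is $W-W^2=WT$. The matrices $\Sigma_n$ are bounded, since (3) takes convex combinations of bounded matrices. With $R_n=b_n^\top W_nT_nb_n$, Taylor's theorem gives

$$V(\Sigma_{n+1})-V(\Sigma_n)=\frac{R_n-\operatorname{tr}T_n^2}{n+1}+O(n^{-2}).$$

By Lemma 2, $S_n=\sum_{k<n}(R_k-\bar R_k)=o(n)$. Hence $U_n=V(\Sigma_n)-S_n/n$ is bounded, $U_n-V(\Sigma_n)\to0$, and

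$$U_{n+1}-U_n=\frac{\bar R_n-\operatorname{tr}T_n^2+o(1)}{n+1}.\tag{10}$$

Summing (10) proves the first statement.

For the second, let

$$\Phi(z)=-\log(1-\sqrt z)-\sqrt z=\sum_{k\ge2}\frac{z^{k/2}}k,\qquad 0\le z<1.$$

If $t_i$ are the eigenvalues of $T$, then $V=\sum_i\Phi(t_i^2)$. The function $\Phi$ is increasing and superadditive, so $V>\Phi(z)$ implies $\operatorname{tr}T^2>z$.

Fix $\gamma<\gamma'<\gamma''<1$. For large $n$, the inequality $U_n>\Phi(\gamma'')$ implies $\operatorname{tr}T_n^2>\gamma'$, and then (10) gives

$$U_{n+1}-U_n\le-\frac{\gamma'-\gamma}{2(n+1)}.$$

The harmonic series diverges, so $U_n\le\Phi(\gamma'')$ infinitely often. After such a time, $U_n$ can exceed this level by at most one increment, and the increments tend to zero. Letting $\gamma''\downarrow\gamma$ gives $\limsup V(\Sigma_n)\le\Phi(\gamma)$, which is the bound on $D$.

Finally, $V=\sum_i\phi(s_i)$, where $s_i$ are the eigenvalues of $\Sigma$ and

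$$\phi(s)=\log(1+s)-\frac s{1+s}=s^2\int_0^1\frac{z\,dz}{(1+sz)^2}.$$

Since $\phi(s)/s^2$ decreases, $V\ge\phi(\|\Sigma\|_F)$. The function $\phi$ is increasing and $\Phi(\gamma)=\phi\big(\sqrt\gamma/(1-\sqrt\gamma)\big)$, which gives the Frobenius bound. $\square$

The capacity can be bounded without reference to dimension.

**Corollary 1.**

1. *Let $F$ be affine, $\mathcal X$ convex and the prior log-concave. Let each proposal be a symmetric random walk. Then $c\le2/e$. For all data and every reduced model, linear or not, almost surely*

$$\limsup_n\|\Sigma_n\|_F<6.031,\qquad\limsup_nD(\Sigma_n)<0.547\text{ nats}<0.79\text{ bits}.$$

2. *For any $F$, prior and proposal, let $\Delta=\iint M|f|^2$ be the mean squared jump of standard MH in data space. Then*

$$c(q)\le\frac\Delta4+\frac2e\sqrt{a_{\rm MH}(2-a_{\rm MH})}.$$

*In particular, $c(q)<0.98$ whenever $a_{\rm MH}\le0.234$ and $\Delta\le2$.*

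3. *For any $F$ and prior, let $q$ be fixed independently of the data, and let the data be drawn from the Bayesian model. Then $\mathbb E\,c(q)\le2/e$.*

*Proof.* The parallelogram law gives

$$\tfrac14|u|^2+\tfrac14|v|^2-\tfrac18|f|^2=\tfrac12\left|\tfrac12(u+v)\right|^2.\tag{11}$$

In case 1, put $z=(x+y)/2$ and $h=y-x$, and write $q(x,y)=q(h)$. Then $(u+v)/2=r(z)$, so (11) and log-concavity give

$$Ge^{|f|^2/8}\le\pi(z)q(h).\tag{12}$$

The change of variables has Jacobian one. Thus $\kappa(q)\le1$, and (6) and Theorem 1 apply.

In case 2, write $z=|f|^2/4+z'$ in the definition of $c(q)$. The integrand is then at most $M|f|^2/4+2G/e$. Also $G^2=M\max\{p(x,y),p(y,x)\}$, and the maximum integrates to at most $2-a_{\rm MH}$. The Cauchy–Schwarz inequality finishes the bound.

In case 3, let $G_0$ be $G$ with the prior in place of $\pi$. By (11), the product of $\kappa(q)$ and the marginal density of $\tilde d$ is

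$$\iint G_0(x,y)\ \mathcal N\!\left(\tilde d;\ \tfrac12(F(x)+F(y)),\ I\right).$$

Integrating over $\tilde d$ gives $\mathbb E\,\kappa(q)=\iint G_0\le1$. Now use (6). $\square$

An eigenvalue of $\Sigma_n$ above the noise level contributes at least $1/4$ to $\operatorname{tr}T_n^2$. So in case 3, the number of such eigenvalues, averaged over time as in Theorem 1, has expectation at most $8/e<3$. This holds for every nonlinear problem, however many measurements the reduced model gets wrong.

### 4.2 Collapse for poor reduced models

Let $a_{\rm loc}=\sup_{q\in\mathcal Q}a(q,0)$. For a fixed proposal this is the acceptance rate of Approximation 4. Let $a_n=a(q_n,\Sigma_n)$. By Lemma 2, the averages of $a_n$ track the observed acceptance frequency.

**Theorem 2.** *Fix $F$, the prior, the data and $\mathcal Q$, and use Approximation 5.*

1. *For each $s<\infty$ there is a bounded function $\omega$, independent of $F^*$, with $\omega(z)\to0$ as $z\to0$, such that almost surely on the event $\{\limsup\|\Sigma_n\|\le s\}$,*

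$$\limsup_n\|\Sigma_n\|\le\omega(a_{\rm loc}),\qquad\limsup_na_n\le\big(1+\omega(a_{\rm loc})\big)\,a_{\rm loc}.$$

2. *Let $B=\lambda B_1$, where every level set of $B_1$ has measure zero, and use the standard start. As $\lambda\to\infty$, we have $a_{\rm loc}\to0$ and $\mathbb P(\sup_n\|\Sigma_n\|\le1)\to1$. Hence $\limsup_n\|\Sigma_n\|$ and $\limsup_na_n$ tend to zero in probability, whatever the capacity.*

*Proof.* Put $\varrho=\sup|r|$, $C_0=q_+e^{\varrho^2/2}\sup\pi$ and $C=C_0|\mathcal X|^2$. Then $\kappa(q)\le C$. Let

$$Z=\tfrac12\max\left\{|v-b|_W^2,\ |u+b|_W^2\right\}.$$

Equations (4) and (5) give $J\le C_0e^{-Z}$.

Suppose $\|\Sigma\|\le\sigma$, so that $T\preceq\sigma W$. By the first line of (4), replacing $\Sigma$ by $0$ lowers each of $\epsilon(x,y)$ and $\epsilon(y,x)$ by at most $\sigma Z$. The flux $J_0$ of Approximation 4 therefore satisfies

$$J_0\ge Je^{-\sigma Z}\ge C_0(J/C_0)^{1+\sigma}.$$

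With $\eta=a_{\rm loc}/C\le1$, Jensen's inequality gives

$$a(q,\Sigma)\le C\eta^{1/(1+\sigma)}.\tag{13}$$

On the given event, $\limsup a_n\le C\eta^{1/(1+s)}$. By (8) and $\log z\le\sqrt z$, we have $\bar R_n\le2\sqrt{Ca_n}$. Hence

$$\gamma\le\gamma_0:=2C\eta^{1/(2+2s)}.$$

If $\gamma_0\le1/4$, Theorem 1 gives $\limsup\|\Sigma_n\|\le\sigma_0:=2\sqrt{\gamma_0}$. A second use of (13) gives $\limsup a_n\le a_{\rm loc}\eta^{-\sigma_0}$. Both $\sigma_0$ and $\sigma_0\log(1/\eta)$ are bounded and tend to zero with $\eta$. If $\gamma_0>1/4$, then $a_{\rm loc}$ is bounded below, and we take $\omega=\max\{s,1/a_{\rm loc}\}$. This proves the first statement.

For the second, $\|\Sigma\|\le1$ implies $Z\ge|b|^2/8-\varrho^2/4$. The density of a move from $x$ to $y$ is then at most $C_1e^{-|b|^2/8}$, with $C_1$ independent of $\lambda$. Set

$$\zeta=C_1\sup_x\int(1+|b|^4)e^{-|b|^2/8}\,dy.$$

The image of $dy$ under $B_1$ is finite and has no atoms, so it gives uniformly small mass to small balls. Splitting the integral at a large fixed value of $|b|$ shows that $\zeta\to0$ as $\lambda\to\infty$. In particular, $a_{\rm loc}\le\zeta\to0$.

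Let $N$ be the first time that $\operatorname{tr}\Sigma_n>1$, and let $\xi_n=|b_n|^2\mathbf 1_{n<N}$. Then $\mathbb E[\xi_n^2|\mathcal F_n]\le\zeta$, so $\mathbb E[\xi_n|\mathcal F_n]\le1/2$ once $\zeta\le1/4$. On $\{N<\infty\}$, the martingale $Y_n=\sum_{k<n}(\xi_k-\mathbb E[\xi_k|\mathcal F_k])$ has $Y_N>N/2$. The Hájek–Rényi–Chow inequality [12] gives

$$\mathbb P(N<\infty)\le\mathbb P\left(\sup_{n\ge1}\frac{|Y_n|}n\ge\frac12\right)\le4\sum_{n\ge1}\frac{\mathbb E(Y_n-Y_{n-1})^2}{n^2}\le7\zeta.\qquad\square$$

If $\sup_{\mathcal Q}c(q)<1$, Theorem 1 supplies one value of $s$ for which the event in part 1 has probability one for all reduced models and all starts. The learned covariance then improves the acceptance rate by at most a bounded factor, and the bound tends to one as Approximation 4 fails. By (1), autocorrelation times diverge in that limit.

### 4.3 The posterior error covariance

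The stationary law of the increment $b_n$ depends on the screen, whereas the stationary law of $B(x_n)$ does not. Approximation 6 exploits this.

**Theorem 3.** *Let $\Sigma_\pi=\operatorname{Cov}_\pi(B)$ and $\varrho=\sup|r|$.*

1. *Under Approximation 6, $\Sigma_n\to\Sigma_\pi$ almost surely.*
2. *For every reduced model, $a(q,\Sigma_\pi)\ge a_{\rm MH}\exp(-\varrho^2-4m/a_{\rm MH})$.*
3. *If $B=\lambda B_1$, the kernel with $\Sigma=\Sigma_\pi$ satisfies $\tau+1\le C(\tau_{\rm MH}+1)$, with $C$ independent of $\lambda$, $q$ and $g$.*

*Proof.* The first statement is Lemma 2 applied to the entries of $B$ and $BB^\top$.

By (4), $\epsilon(x,y)\ge-\varrho^2-|b|_W^2$, and the same holds for $\epsilon(y,x)$. Thus

$$J\ge M\exp(-\varrho^2-|b|_W^2).\tag{14}$$

Both marginals of $M$ are at most $\pi$, so $\iint M|b|_W^2\le4\operatorname{tr}(W\Sigma_\pi)\le4m$. Jensen's inequality under $M/a_{\rm MH}$ gives the second statement.

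For the third, let $S=\operatorname{Cov}_\pi(B_1)$, with pseudoinverse $S^+$. For almost every pair, $b'=B_1(y)-B_1(x)$ lies in the range of $S$. Then

$$|b|_W^2=\lambda^2b'^\top(I+\lambda^2S)^{-1}b'\le b'^\top S^+b',$$

which is bounded independently of $\lambda$. Apply (14) and (1). $\square$

## 5 Applications

### 5.1 Finite models and sharpness

**Theorem 4.**

1. *There is a problem satisfying (C1)–(C3), with $\kappa(q)=1$ and $c=2/e$, in which Approximation 5 attains both bounds of Theorem 1(2) with positive probability. With positive probability, $\Sigma_n$ instead converges to a limit below $0.1$.*
2. *For every $c_0>1$ there are a problem and a proposal with $c(q)\le c_0$ for which the self-consistent covariances are unbounded as $F^*$ varies.*

*Proof.* For the first statement, set

$$t=\sqrt{2/e},\qquad w=1-t,\qquad\lambda^2=\frac2{wt}.$$

Take $\mathcal X=\{-1,1\}$ with the uniform prior, $\tilde d=0$, $F(x)=w\lambda x$ and $B(x)=\lambda x/2$. Propose $-x$ with probability $e^{-w/t}$, and $x$ otherwise. Since $|f|^2/8=w/t$, we have $\kappa(q)=1$.

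At $\Sigma=s$, equation (4) gives $\epsilon=-\beta/(1+s)$ in both directions, where $\beta=(1-2w)/(wt)\approx5.865$. Hence

$$\mathbb E[b_n^2|\mathcal F_n]=H(\Sigma_n),\qquad H(s)=\lambda^2\exp\left(-\frac wt-\frac\beta{1+s}\right).$$

At $s_*=t/w\approx6.0306$ we find

$$H(s_*)=\lambda^2/e=s_*,\qquad H'(s_*)=1-2w<1.$$

Also $H(0)>0$ and $H(0.1)<0.07$. So there is a fixed point $s_1\in(0,0.1)$, and $H'(s_1)=\beta s_1/(1+s_1)^2<1$.

From the standard start, $\Sigma_n/\lambda^2$ is the fraction of iterations at which the chain has moved. This is an urn process with urn function $z\mapsto H(\lambda^2z)/\lambda^2$. Hill, Lane and Sudderth [13] prove that, for a continuous urn function with values in $(0,1)$, each fixed point with derivative below one is the limit with positive probability. Thus $s_1$ and $s_*$ both occur as limits. Finally, $c\le2/e$ by (6), and the limit $s_*$ forces equality by Theorem 1.

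The second statement concerns only the equilibrium equation, so we do not impose (C2). Choose $\rho$ with $e^{\rho^2/4}=ec_0/2$. Take states $(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$, the uniform prior, $\tilde d=0$, and

$$F(i,\sigma)=(\rho e_i,0),\qquad B(i,\sigma)=\tfrac12(\rho e_i,\lambda\sigma),$$

where $e_i$ are the coordinate vectors of $\mathbb R^k$. Propose $(j,-\sigma)$ with $j\ne i$ uniform. Then $\kappa(q)=e^{\rho^2/4}$, so $c(q)\le c_0$.

Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, and try $\Sigma=\operatorname{diag}(s'\Pi,s)$. Every proposal has

$$\epsilon(x,y)=\epsilon(y,x)=\frac{\rho^2}{4(1+s')}-\frac{\lambda^2}{2(1+s)}.$$

Self-consistency requires $s'=a\rho^2/(2(k-1))$ and $s=a\lambda^2$. Given $s>0$, it is therefore enough to find $a\in(0,1)$ with

$$a=\exp\left(\frac{\rho^2}{4+2a\rho^2/(k-1)}-\frac s{2a(1+s)}\right),$$

and then set $\lambda^2=s/a$. The right side is below $a$ for small $a$. At $a=1/2$ it exceeds $1/2$ for all $s$, provided that $k$ is large, because $e^{\rho^2/4-1}>1/2$. Fix such a $k$. The intermediate value theorem gives a solution for every $s>0$. $\square$

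Thus the threshold $c=1$ for bounded equilibria is optimal. Moreover, two runs of the same algorithm can learn error variances that differ by a factor of more than 60.

### 5.2 Linear inverse problems

For linear models, Approximations 5 and 6 can be compared explicitly. Let $\bar\alpha$ denote the first-step acceptance rate, which is the number of forward model runs per iteration.

**Theorem 5.** *Let $F$ and $F^*$ be affine, $\mathcal X$ convex and the prior log-concave. Let $\Gamma=\operatorname{Cov}_\pi(x)$, and use the proposal $\mathcal N(x,\ell^2\Gamma/d)$.*

1. *Under Approximation 5, almost surely for all large $n$,*

$$a_n\le\det\left(I+\frac{\ell^2}{29\,d}\Sigma_\pi\right)^{-1/2}.$$

2. *At the limit $\Sigma=\Sigma_\pi$ of Approximation 6, put $k=\operatorname{tr}T+|\mathbb E_\pi r|_T^2$ and $\delta=(\sqrt2\,\ell+2\ell^2)\sqrt{k/d}$. Then*

$$|\bar\alpha-a_{\rm MH}|\le\delta,\qquad a\ge a_{\rm MH}-2\delta.$$

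*Proof.* Let $\theta=\ell^2/d$ and $h=y-x$. The vectors $f$ and $b$ are linear in $h$, and $b\sim\mathcal N(0,\theta\Sigma_\pi)$ under the proposal.

Take the geometric mean of $J\le G$ and the first bound in (7). Since $f^\top Wb\le\frac12|f|^2+\frac12|b|_W^2$, this gives

$$J\le Ge^{|f|^2/8}e^{-|b|_W^2/8}.$$

By Corollary 1, eventually $|b|_W^2/8\ge|b|^2/57$. Then (12) gives

$$a_n\le\mathbb E\,e^{-|b|^2/57}=\det(I+2\theta\Sigma_\pi/57)^{-1/2},$$

which implies the first statement.

For the second, let $x\sim\pi$ and $h$ be independent. Extend $\epsilon$ to $y\notin\mathcal X$ by its formula

$$\epsilon(x,y)=u^\top(Tf+Wb)+\tfrac12|f|_T^2+f^\top Wb-\tfrac12|b|_W^2.\tag{15}$$

The first-step flux is $J_1=\min\{p(x,y),p(y,x)e^{\epsilon(x,y)}\}$. The map $z\mapsto\min\{1,e^z\}$ is 1-Lipschitz, so $\iint|J_1-M|\le\mathbb E|\epsilon|$. Since $J=\min\{J_1(x,y),J_1(y,x)\}$, it suffices to show that $\mathbb E|\epsilon|\le\delta$.

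Marginals of log-concave densities are log-concave. Hence the law of $u$, on its affine span, is a standard Gaussian density times a log-concave function. Such a law has covariance at most $I$ [14]. It follows that

$$\mathbb E|u|_T^2\le k,\qquad\operatorname{Cov}f=\theta\operatorname{Cov}u\preceq\theta I,\qquad\mathbb E|f|^2\le\ell^2,$$

where the last bound uses $\operatorname{rank}\operatorname{Cov}f\le d$. Further,

$$\operatorname{Cov}(Tf+Wb)\preceq2\theta(T^2+W\Sigma_\pi W)=2\theta T,\qquad\mathbb E|b|_W^2=\theta\operatorname{tr}T.$$

Applying the Cauchy–Schwarz inequality to the first and third terms of (15) gives

$$\mathbb E|\epsilon|\le\sqrt{2\theta k}+\theta\operatorname{tr}T+\ell\sqrt{\theta\operatorname{tr}T}.$$

This is at most $\delta$, because $\operatorname{tr}T\le\min\{k,d\}$. $\square$

For example, suppose that the reduced model is wrong in a single measurement, whose posterior mean residual is at most two noise standard deviations. Then $k\le5$, whatever the size of the error. As the posterior variance of that error grows, the acceptance rate of Approximation 5 tends to zero. Approximation 6 stays within $O(d^{-1/2})$ of the MH acceptance rate, and wastes only $O(d^{-1/2})$ forward runs per iteration.

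## 6 Discussion

The covariance in Approximation 5 describes only the errors that have passed both acceptance steps. These errors obey a budget, the capacity, that is set by the exact problem and the proposal. A small learned covariance is therefore not evidence of a good reduced model, since a very poor one also produces it.

This does not conflict with the speed-ups reported in [1]. A second-step acceptance rate of 0.93 is consistent with the shift alone having removed most of the error. Approximation 4 is absent from the comparison table there, and our results suggest it as the natural baseline. We have not computed the capacity of the geothermal models. Corollary 1(2) bounds it by two statistics of an ordinary MH run.

Approximation 6 removes the feedback from the limiting covariance and needs no extra model runs. It can, however, screen less sharply than Approximation 5 when the error varies widely over the posterior but little over one step.

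Several questions remain open. The constant 6.03 is optimal at capacity $2/e$, but the example attaining it has a two-point prior, and log-concave priors may admit a smaller constant. We have bounded $\Sigma_n$ without deciding whether it always converges. Finally, condition (C2) excludes sweeps over several parameter blocks, which [1] uses for its largest example.
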